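# The Horizon Cost of Reusing Reward-Agnostic Data in Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-agnostic preference-based reinforcement learning (PbRL), trajectories are collected before any human is queried, so one dataset can serve many users. We ask how many episodes are needed to serve all linear rewards at once when each of the $H$ steps has its own $d$-dimensional weight vector. With $S$ states, $A$ actions and weights shared across steps, $\widetilde O(H^3SAd/\epsilon^2)$ episodes suffice for small $\epsilon$. We show that step-dependent weights raise the horizon exponent to four, even for $d=1$. The reason is that an optimal policy can decode an error-correcting code written in the weights. We also show that dynamic programming loses a constant fraction of such information at every time scale. For MDPs with at most $H^{0.99}$ random transitions per episode and quasi-polynomially many states, the two results give the minimax rate $H^{4-\Theta(1/\log\log S)}SAd/\epsilon^2$.

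## 1 Introduction

In PbRL an agent learns from comparisons between trajectories instead of numerical rewards. Keeping people available throughout training is expensive. Zhan, Uehara, Sun and Lee (2023) therefore proposed REGIME, which finishes interacting with the environment before it requests a label. Their rewards have the form $r_h=\langle\phi_h,\theta_h\rangle$, with known features and a separate unknown $\theta_h\in\mathbb R^d$ for each step. The transitions need not be linear in these features. They point out that the collected data can be reused for other rewards of the same form.

We ask what this reuse costs. Suppose one dataset must work for every weight sequence, including those chosen after the data are seen. **Does exploration have to pay separately for the weights of each step?**

Two plausible arguments disagree. There are $Hd$ parameters, so a union bound charges a factor $Hd$. On the other hand, the value of a fixed policy is a sum of $H$ bounded terms, each from a $d$-dimensional class. Its uniform estimation error therefore obeys the same bound whether or not the weights are shared, which suggests a factor $d$. The second argument fails for optimal values, which are nonlinear in the weights. The first is nearly right, although on a large class of MDPs it overcharges by more than any polylogarithmic factor.

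Our results are the following.

- We give a reward-agnostic algorithm whose data serve all linear rewards after $\widetilde O(H^3SA\min\{S,Hd\}/\epsilon^2)$ episodes, plus a term of order $1/\epsilon$. Each user supplies a number of labels that is independent of $S$ and $A$.
- We prove that $H^{4-\alpha}SAd/\epsilon^2$ episodes are necessary, for every $\alpha>0$, once $S/d$ is a large enough polynomial in $H$. This holds with two actions and $d=1$, where the reward is known except for the importance of each step.
- We prove that the same algorithm saves a factor $(H/m)^{\Omega(1/\log\log S)}$ when trajectories contain at most $m$ random transitions. Our hard instances have $m=1$, so on this class the loss in the lower bound is real.

The last two results are the main contributions.

### 1.1 Related Works

Zhan et al. (2023) build on a reward-free oracle. In the tabular case they report $\widetilde O((S^2Ad+\kappa^2d^2)/\epsilon^2)$ trajectories, with the horizon suppressed and no lower bound. For unrestricted rewards, reward-free exploration (Jin et al., 2020) costs $\widetilde\Theta(H^3S^2A/\epsilon^2)$ episodes (Ménard et al., 2021; Ridel and Cohen, 2026). For polynomially many rewards fixed in advance, $\widetilde O(H^3SA/\epsilon^2)$ suffice (Li et al., 2024; Ridel and Cohen, 2026).

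The closest work is Wu, Braverman and Yang (2021). For a single weight vector and time-homogeneous transitions, they give upper and lower bounds proportional to $\min\{d,S\}SA/\epsilon^2$. Such a lower bound cannot be applied here in dimension $Hd$, because each of our weights affects only one step. In linear MDPs (Wang et al., 2020) the question does not arise in this form, since every Q-function is linear in $d$ features however the weights vary.

We borrow several ideas. The exploration design follows Li et al. (2024), and the variance analysis follows Azar et al. (2017). The hard instance uses the perturbed uniform transitions of Jin et al. (2020) and the waiting device of Domingues et al. (2021). Our decoder resembles the sum-check procedure for tensor codes (Meir, 2013). The double counting in Section 5 was suggested by the converse for priority encoding (Albanese et al., 1996).

## 2 Preliminaries

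### 2.1 MDPs with Step-Dependent Linear Rewards

The MDP has horizon $H$, at most $S\ge3$ states per step, $A\ge2$ actions and a fixed initial state $s_1$. For a triple $x=(h,s,a)$, the unknown next-state distribution is $P_x$. Features $\phi_h(s,a)\in\mathbb R^d$ are known, and

$$\Theta=\{(\theta_1,\dots,\theta_H):\ 0\le\langle\phi_h(s,a),\theta_h\rangle\le1\text{ for all }h,s,a\}.$$

We write $V^{\theta,\pi}_h$ for the value function of a policy $\pi$ and $V^\theta_h$ for the optimal one. Omitting $h$ means the value at $s_1$. The probability that $\pi$ visits $x$ is $q^\pi(x)$.

A triple is *random* if $P_x$ is not a point mass. An MDP is *$m$-random* if every feasible path, from any step and state, uses at most $m$ random triples. Every MDP is $H$-random.

**Notation.** The letters $C,c$ denote positive universal constants, and $\phi(\tau)\in\mathbb R^{Hd}$ concatenates the features of a trajectory. For $\alpha\le1$, let $\Theta_\alpha\subset\Theta$ be a product over steps of $\alpha$-nets for the rewards in sup norm. The volume bound allows $\log|\Theta_\alpha|\le Hd\log(3/\alpha)$.

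### 2.2 Reusable Data

A user with weights $\theta^*$ prefers $\tau$ to $\tau'$ with probability $\sigma(\langle\theta^*,\phi(\tau)-\phi(\tau')\rangle)$, where $\sigma$ is the sigmoid. Let $\kappa=\sup_{|z|\le H}1/\sigma'(z)$.

To isolate the cost of exploration, we let a planner see the weights exactly.

**Definition 1.** An algorithm collects a dataset $\mathcal D$ of episodes, adaptively but without reward information. A planner then maps $(\mathcal D,\theta)$ to a policy. The dataset is *$\epsilon$-reusable* if, for every $\theta\in\Theta$, this policy is $\epsilon$-optimal with probability at least $0.9$ over the planner's randomness.

Let $N^*_m(\epsilon)$ be the least number of episodes with which some algorithm obtains $\epsilon$-reusable data with probability at least $0.9$, for all features and all $m$-random MDPs. Put $N^*=N^*_H$. A planner that knows $\theta$ can simulate any number of labels, so lower bounds on $N^*_m$ apply to PbRL.

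## 3 Algorithm: REUSE

### 3.1 Algorithm

The inputs are $K,N,\delta$. Put $\iota=\log(16S^2AHK/\delta)$.

**Step 1: Collection of trajectories.** This step has three parts.

(a) For $t=1,\dots,K$, let $n_t$ and $\widehat P_t$ be the counts and empirical transitions of the earlier episodes. Set

$$\underline P_{t,x}(s')=\frac{\big(\widehat P_{t,x}(s')-3H\iota/n_t(x)\big)_+}{1+1/(4H)},\qquad u_t(x)=\min\Big\{1,\frac{8SH\iota}{n_t(x)}\Big\},$$

with values $0$ and $1$ when $n_t(x)=0$. Let $\underline q_t^\pi$ be the occupancy under the substochastic kernel $\underline P_t$. Run a policy attaining $\xi_t=\max_\pi\sum_x\underline q_t^\pi(x)u_t(x)$. At the end, keep $\underline P,\underline q,u,\xi$ from the round with the smallest $\xi_t$.

(b) Let $\mathcal X$ be the set of triples reachable under $\underline P$. Choose a Markov policy $\mu$ maximizing $\sum_{x\in\mathcal X}\log\underline q^\mu(x)$, and run it $K$ times. Let $n$ and $\widehat P$ be the counts and empirical transitions of these episodes. If $n(x)=0$, take any distribution for $\widehat P_x$.

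(c) Let $\underline p^\pi$ be the trajectory measure under $\underline P$. For deterministic Markov policies $\pi,\pi'$, put

$$G(\pi,\pi')=\sum_{\tau,\tau'}\underline p^\pi(\tau)\,\underline p^{\pi'}(\tau')\,(\phi(\tau)-\phi(\tau'))(\phi(\tau)-\phi(\tau'))^\top .$$

Choose a distribution $\omega$ over pairs that maximizes the determinant of $\Sigma=\mathbb E_\omega G$ on the span of the ranges of these matrices. Draw $N$ pairs from $\omega$ and run them. Let $\psi_1,\dots,\psi_N$ be the resulting feature differences.

**Step 2: Collection of preferences.** A user gives labels $o_1,\dots,o_N\in\{0,1\}$ to the pairs from (c).

**Step 3: Reward learning.** Choose $\widehat\theta\in\Theta_{1/(HN)}$ minimizing $\sum_i(o_i-\sigma(\langle\theta,\psi_i\rangle))^2$.

**Step 4: Planning.** For $\theta\in\Theta$, round $\theta$ to $\Theta_{1/K}$ and let $\widehat\pi_\theta$ be the greedy optimal policy under $\widehat P$. Return $\widehat\pi_{\widehat\theta}$.

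### 3.2 Analysis

Define

$$\mathrm{err}(D)=C\left(\sqrt{\frac{H^3SAD}{K}}+\frac{H^4S^2A\iota^2}{K}\right).$$

**Theorem 1.** With probability at least $1-\delta$ over the $2K$ episodes of (a) and (b), every $\theta\in\Theta$ satisfies

$$V^\theta-V^{\theta,\widehat\pi_\theta}\le\mathrm{err}(\min\{S,Hd\}\,\iota).$$

Consequently,

$$N^*(\epsilon)=\widetilde O\left(\frac{H^3SA\min\{S,Hd\}}{\epsilon^2}+\frac{H^4S^2A}{\epsilon}\right).\tag{1}$$

The leading term is what one expects from the method of Li et al. (2024) and a union bound. Appendix A proves a more general statement, which Section 5 needs. For shared weights, the same proof replaces $Hd$ by $d$.

**Proposition 1.** With probability at least $1-2\delta$ over Step 1, the following holds for every $\theta^*\in\Theta$. With probability at least $1-\delta$ over the labels, the returned policy has suboptimality at most

$$\mathrm{err}(\min\{S,Hd\}\,\iota)+C\kappa Hd\sqrt{\log(3HN/\delta)/N}.$$

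Each user thus labels the same $\widetilde O(\kappa^2H^2d^2/\epsilon^2)$ pairs. With the horizon suppressed, the term $S^2Ad/\epsilon^2$ of Zhan et al. (2023) becomes $SA\min\{S,d\}/\epsilon^2+S^2A/\epsilon$.

## 4 Lower Bound

### 4.1 Construction

We want many states whose optimal values can be switched independently, each by nearly $H$. A single weight moves a value by at most one, so each switch must be spread over the whole horizon. An error-correcting code does this, but the MDP must decode it with few states. The next lemma lets the policy do the decoding.

**Lemma 1 (Decoder).** Let $k,L,d\ge1$ and $n=dk^L$. There is a deterministic two-action MDP with horizon at most $3(8k)^L$, at most $2n2^{kL}$ states per step, and features in $\{0,e_1,\dots,e_d\}$, with the following property. It has entry states $(i,\beta)\in[n]\times\{0,1\}$, and there are numbers $(2k)^L\le w_i\le(8k)^L$, such that every $y\in\{0,1\}^n$ has weights $\theta(y)$ with binary entries satisfying

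$$V_1^{\theta(y)}(i,\beta)=(8k)^L-w_i\,\mathbf 1\{y_i\ne\beta\}.$$

The state $(i,\beta)$ claims that $y_i=\beta$. The policy must support this claim by guessing a short codeword. Each symbol of the guess becomes a claim about a shorter time interval. A false claim forces a quarter of the next claims to be false, and the last claims are tested against the reward. The state stores only one short guess per level.

Before the decoder we place $\Omega(SAH)$ triples, of which an episode can use only one. Each leads to an unknown, nearly uniform distribution on the entry states. An isoperimetric argument shows that reusable data must carry $\Omega(n)$ bits per triple.

### 4.2 Analysis

**Theorem 2.** Let $L\ge1$ be an integer. Suppose that $S\ge Hd\,2^{LH^{1/L}}$ and $\log(SAH)\le cH/16^L$. Then, for every $\epsilon\in(0,1]$,

$$N^*(\epsilon)\ge N_1^*(\epsilon)\ge\frac{c}{2^{10L}}\cdot\frac{H^4SAd}{\epsilon^2}.$$

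The proof is in Appendix B. Taking $L=\lfloor(\alpha/10)\log_2H\rfloor$ gives $H^{1/L}\le2^{20/\alpha}$ and $16^L\le H^{0.4}$, and hence the following.

**Corollary 1.** For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, if $H\ge C_\alpha$, $S\ge dH^{C_\alpha}$, $\log(SA)\le\sqrt H$ and $\epsilon\le1$, then

$$N^*(\epsilon)\ge cH^{4-\alpha}SAd/\epsilon^2.$$

Together with (1), this shows that four is the smallest exponent $p$ for which a bound $\widetilde O(H^pSAd/\epsilon^2)+\mathrm{poly}(S,A,H,d)/\epsilon$ can hold.

## 5 REUSE with Few Random Transitions

Each level of the decoder loses a constant factor, and $S$ states support a guess of only about $\log S$ bits. One might hope to remove this loss with a better code. We show that no deterministic decoder can do so.

**Theorem 3.** Suppose that $Hd\le S$ and the MDP is $m$-random, with $1\le m\le H$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

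$$V^\theta-V^{\theta,\widehat\pi_\theta}\le\mathrm{err}\Big((m/H)^{c/\log\log S}\,Hd\,\iota\Big).$$

The algorithm is unchanged and does not need to know $m$. The proof is in Appendix C.

For intuition, split an interval into many more than $\log S$ pieces. Describe a random half of them accurately and the rest coarsely, and then exchange the two roles. Dynamic programming has only $S^2$ outputs on the interval, so by concentration both descriptions give nearly the same outputs. If those outputs carry little information, they are a cheap approximation. If they carry much information, the two descriptions overlap, and the fully accurate description can be shortened. Either case gains a constant factor, and the gain repeats at every scale.

**Corollary 2.** Let $S=\lceil\exp(\log^2H)\rceil$, $A\le S$, $d\le H$, $1\le m\le H^{0.99}$ and $S^{-10}\le\epsilon\le S^{-2}$. Then, as $H\to\infty$,

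$$N_m^*(\epsilon)=H^{\,4-\Theta(1/\log\log S)}\cdot\frac{SAd}{\epsilon^2}.$$

For the lower bound, use Theorem 2 with $L=\lceil\log H/\log\log H\rceil$, for which $LH^{1/L}=o(\log S)$. For the upper bound, use Theorem 3. Here $\iota$ is polylogarithmic in $H$ and is absorbed by $H^{c/\log\log S}$. The second term of $\mathrm{err}$ is negligible because $\epsilon\le S^{-2}$.

## 6 Summary

Step-dependent weights make reusable exploration more expensive by almost a full factor of $H$. When random transitions are few, the word "almost" cannot be removed. Two questions remain open. We do not know whether the saving in Theorem 3 persists when every transition may be random. We also have not determined the exact exponent when $S/d$ is a fixed power of $H$.

## A Proofs in Section 3

### A.1 Proof of Theorem 1

Call $\Theta'\subset\Theta_{1/K}$ a *$\gamma$-cover* if every $\theta\in\Theta_{1/K}$ has some $\theta'\in\Theta'$ with $\max_h\|V_h^\theta-V_h^{\theta'}\|_\infty\le\gamma H$. The cover may depend on the MDP but not on the data.

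**Lemma 2.** In either case below, with probability at least $1-\delta$, we have $V^\theta-V^{\theta,\widehat\pi_\theta}\le\mathrm{err}(D)$ for all $\theta\in\Theta$:

1. $D=S\iota$.
2. $Hd\le S$ and $D=\log|\Theta'|+\iota+\gamma Hd\iota$ for a $\gamma$-cover $\Theta'$.

If $Hd>S$, Theorem 1 is case 1. Otherwise it is case 2 with $\Theta'=\Theta_{1/K}$ and $\gamma=0$. ∎

### A.2 Proof of Lemma 2

Rounding costs at most $2H/K$, so it suffices to treat $\theta\in\Theta_{1/K}$. We use at most six concentration events, each failing with probability at most $\delta/8$.

**The coarse model.** By Bernstein's inequality and a union bound, every entry $p=P_x(s')$ and its estimate $\widehat p$ from $n\le K$ visits satisfy

$$|\widehat p-p|\le\sqrt{\frac{2p\iota}{n}}+\frac\iota n\le\frac p{4H}+\frac{3H\iota}n.\tag{2}$$

This holds in both (a) and (b). Rearranging gives

$$\underline P_t\le P\le(1+1/H)\underline P_t+8H\iota/n_t.$$

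In particular, $\xi_t$ is at most the conditional mean of $Z_t=\sum_hu_t(x^t_h)\in[0,H]$, where $x_h^t$ are the triples visited in episode $t$. Summing the harmonic series for each triple gives $\sum_tZ_t\le CS^2AH^2\iota^2$. By Freedman's inequality, the conditional means sum to at most $2\sum_tZ_t+CH\iota$. Hence

$$\xi\le CS^2AH^2\iota^2/K.$$

Let $P^\circ=\min\{P,(1+1/H)\underline P\}$, with trajectory measure $p^{\circ,\pi}$ and occupancy $q^{\circ,\pi}$. Then

$$p^{\circ,\pi}\le\min\{p^\pi,e\,\underline p^\pi\},\qquad q^{\circ,\pi}\le\min\{q^\pi,e\,\underline q^\pi\}.$$

The row $P^\circ_x$ misses mass at most $u(x)$. The total mass lost during an episode is therefore at most $\sum_xq^{\circ,\pi}(x)u(x)\le e\xi$. For every function $0\le b\le H$ and every $\pi$,

$$\sum_xq^\pi(x)b(x)\le\sum_xq^{\circ,\pi}(x)b(x)+eH^2\xi.\tag{3}$$

**The design.** The occupancies of Markov policies form a convex set. First-order optimality of $\mu$ gives

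$$\sum_{x\in\mathcal X}\underline q^\pi(x)/\underline q^\mu(x)\le SAH\quad\text{for all }\pi.\tag{4}$$

Put $\bar n(x)=K\underline q^\mu(x)$. Since $q^\mu\ge\underline q^\mu$, Chernoff's bound gives $n(x)\ge\bar n(x)/2$ whenever $\bar n(x)\ge8\iota$.

**Planning error.** Let $\widehat V$ be the optimal value under $\widehat P$, and put $E_h=|\widehat V_h-V_h^\theta|$. Define

$$b(x)=\min\big\{H,\ |(\widehat P_x-P_x)V^\theta_{h+1}|+3SH^2\iota/n(x)\big\},$$

with $b(x)=H$ if $n(x)=0$. By (2),

$$|(\widehat P_x-P_x)\widehat V_{h+1}|\le b(x)+P_xE_{h+1}/H.$$

The Bellman equations then give $E_h(s)\le\max_a[b(x)+(1+1/H)P_xE_{h+1}]$. Thus $E_h\le eU_h$, where $U$ is the optimal value for the reward $b$ under $P$.

Since $b\ge0$, every policy satisfies $\mathbb E\,U_h(s_h)\le U_1(s_1)$. Therefore

$$\widehat V_1(s_1)-V^{\theta,\widehat\pi_\theta}=\sum_xq^{\widehat\pi_\theta}(x)(\widehat P_x-P_x)\widehat V_{h+1}\le(1+e)U_1(s_1).$$

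Adding $E_1(s_1)$, the suboptimality is at most $7U_1(s_1)=7\max_\pi\sum_xq^\pi(x)b(x)$.

**Variances.** Suppose $|f_h|\le F$ and $f_{H+1}=0$. Telescoping gives, for every $\pi$,

$$\sum_xq^\pi(x)\mathrm{Var}_{P_x}(f_{h+1})\le\sum_xq^\pi(x)\big[f_h(s)^2-(P_xf_{h+1})^2\big]\le2F\sum_xq^\pi(x)\,|f_h(s)-P_xf_{h+1}|.$$

For $f=V^\theta$, the differences $f_h(s)-P_xf_{h+1}$ are nonnegative, and their weighted sum is $V^\theta\le H$. So the total variance of $V^\theta$ is at most $2H^2$. By the triangle inequality, that of $V^\theta-V^{\theta'}$ is at most $4\gamma H^2$.

In case 1, put $v(x)=S\iota\,\mathrm{Var}_{P_x}(V^\theta_{h+1})$. In case 2, put

$$v(x)=(\log|\Theta'|+\iota)\,\mathrm{Var}_{P_x}(V^{\theta'}_{h+1})+Hd\iota\,\mathrm{Var}_{P_x}(V^\theta_{h+1}-V^{\theta'}_{h+1}).$$

In both cases $\sum_xq^\pi(x)v(x)\le CH^2D$, and for all $\theta$,

$$|(\widehat P_x-P_x)V^\theta_{h+1}|\le C\sqrt{v(x)/n(x)}+CSH\iota/n(x).$$

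In case 1, this follows by centering $V^\theta_{h+1}$ and applying (2) and Cauchy–Schwarz. In case 2, apply Bernstein's inequality separately to $V^{\theta'}$ and $V^\theta-V^{\theta'}$, with union bounds over $\Theta'$ and $\Theta_{1/K}$, and use $Hd\le S$.

For $x\in\mathcal X$ we conclude that

$$b(x)\le C\sqrt{v(x)/\bar n(x)}+CSH^2\iota/\bar n(x).$$

When $\bar n(x)<8\iota$, this holds simply because $b\le H$. Now (3), Cauchy–Schwarz and (4) give

$$U_1(s_1)\le C\sqrt{H^2D\cdot SAH/K}+CS^2AH^3\iota/K+eH^2\xi,$$

which proves the lemma. ∎

### A.3 Proof of Proposition 1

Put $\Lambda=Hd\log(3HN/\delta)$. The variables $\langle\theta-\theta',\psi_i\rangle^2$ lie in $[0,4H^2]$. By Bernstein's inequality, with probability at least $1-\delta$, all $\theta,\theta'\in\Theta_{1/(HN)}$ satisfy

$$\mathbb E\langle\theta-\theta',\psi\rangle^2\le\frac2N\sum_i\langle\theta-\theta',\psi_i\rangle^2+\frac{CH^2\Lambda}N.$$

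Fix $\theta^*$, and let $\bar\theta$ be its rounding to this net. Write $g_\theta=(\sigma(\langle\theta,\psi_i\rangle))_{i\le N}$, so that $\|g_{\bar\theta}-g_{\theta^*}\|_2\le1$. The definition of $\widehat\theta$ gives

$$\|g_{\widehat\theta}-g_{\bar\theta}\|_2^2\le2\langle o-g_{\bar\theta},\,g_{\widehat\theta}-g_{\bar\theta}\rangle.$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ over the labels the right side is at most $C\sqrt\Lambda\,\|g_{\widehat\theta}-g_{\bar\theta}\|_2$. So $\sum_i\langle\widehat\theta-\bar\theta,\psi_i\rangle^2\le C\kappa^2\Lambda$. Since $\kappa\ge H$ and $\Sigma\preceq\mathbb E\psi\psi^\top$, the error $z=\theta^*-\widehat\theta$ satisfies $z^\top\Sigma z\le C\kappa^2\Lambda/N$.

First-order optimality of $\omega$ gives $\mathrm{tr}(\Sigma^{\dagger}G(\pi,\pi'))\le Hd$, and hence $G(\pi,\pi')\preceq Hd\,\Sigma$. Passing to $p^\circ$ as in A.2,

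$$\big|\mathbb E_{\tau\sim\pi,\tau'\sim\pi'}\langle z,\phi(\tau)-\phi(\tau')\rangle\big|\le e\sqrt{Hd\,z^\top\Sigma z}+4eH\xi.$$

Apply this to an optimal policy for $\theta^*$ and to $\widehat\pi_{\widehat\theta}$, and add the bound of Theorem 1 for $\widehat\theta$. ∎

## B Proofs in Section 4

Here and in Appendix C we use McDiarmid's inequality. If $f$ is a function of $n$ independent bits, and changing one bit changes $f$ by at most $a$, then each one-sided deviation of size $t$ from the mean has probability at most $\exp(-2t^2/(na^2))$.

### B.1 Proof of Theorem 2

Set $k=\lfloor(H/6)^{1/L}/8\rfloor$. The assumptions give $k\ge1$, so $H/(6\cdot2^L)\le(8k)^L\le H/6$. Apply Lemma 1 and put $w=(2k)^L$. Then

$$n\ge\frac{Hd}{6\cdot16^L},\qquad w\ge\frac H{6\cdot8^L}.\tag{5}$$

The decoder takes at most $H/2$ steps and at most $S/2$ states per step. If the constant $c$ in the hypothesis is small enough, then $w\ge24$ and $n\ge1000\log(SAH)$.

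**The instance.** Let $S'$ be the largest power of two not exceeding $S/2$. A binary tree of depth $\log_2S'\le H/4$ lets the agent choose one of $S'$ gate states. During the next $\lfloor H/4\rfloor$ steps, one action stays at the gate and every other action *fires*. The number of firing triples is

$$J=S'(A-1)\lfloor H/4\rfloor\ge SAH/64.$$

Each firing triple $j$ has a hidden vector $\nu_j\in\{0,1\}^n$. It moves to $(i,\beta)$ with probability

$$\frac1{2n}\Big(1+(-1)^{\beta+\nu_{j,i}}\frac{24\epsilon}{w_i}\Big).$$

The agent waits there until the gate phase ends, and then enters the decoder. An agent that never fires enters a sink. Features vanish outside the decoder, unused actions duplicate existing ones, and all remaining transitions lead to the sink. This MDP is $1$-random.

Write $\chi(y,y')=\frac1n\sum_i(-1)^{y_i+y_i'}$. By Lemma 1, under $\theta(y)$ the optimal value after firing $j$ is

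$$v_0+12\epsilon\,\chi(\nu_j,y),\qquad v_0=(8k)^L-\frac1{2n}\sum_iw_i\ge0.$$

Draw the $\nu_j$ independently and uniformly. By Hoeffding's inequality, with probability at least $1-J^2e^{-n/32}\ge0.9$, all distinct $j,j'$ have $\chi(\nu_j,\nu_{j'})\le1/4$.

On this event, let $y$ be within Hamming distance $n/8$ of $\nu_j$. Then $\chi(\nu_j,y)\ge3/4$, while $\chi(\nu_{j'},y)\le1/2$ for $j'\ne j$. Any choice other than firing $j$ loses at least $3\epsilon$. So an $\epsilon$-optimal policy fires $j$ with probability at least $2/3$.

**What reusable data must reveal.** Let $Y_j(\mathcal D)$ be the set of $y$ for which the planner, given $(\mathcal D,\theta(y))$, fires $j$ with overall probability greater than $1/2$. These sets are disjoint. They depend only on $\mathcal D$, because the dynamics before firing do not depend on $\nu$. Let $X_j(\mathcal D)$ be the set of points whose whole Hamming ball of radius $n/8$ lies in $Y_j$.

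Since $0.9\cdot2/3>1/2$, an algorithm that obtains reusable data with probability $0.9$ satisfies

$$\mathbb P\big(\nu_j\in X_j(\mathcal D)\text{ for all }j\big)\ge0.8.\tag{6}$$

Apply McDiarmid's inequality to the distance from a set, once for each tail. It shows that two sets at distance at least $t$ have uniform measures whose product is at most $e^{-t^2/n}$. All but at most one of the $Y_j$ have measure at most $1/2$. For those $j$, comparing $X_j$ with the complement of $Y_j$ shows that $X_j$ has measure at most $2e^{-n/64}$.

If $\nu$ were independent of $\mathcal D$, the event in (6) would thus have probability at most $(2e^{-n/64})^{J-1}$. The data-processing inequality for this event bounds the mutual information:

$$I(\nu;\mathcal D)\ge0.8\,(J-1)(n/64-\log2)-\log2\ge cnJ.$$

**What an episode can reveal.** An episode fires at most once. The KL divergence from a firing distribution to the uniform one is at most their $\chi^2$ divergence, which is at most $(24\epsilon/w)^2$. Compare the data with the data generated under uniform firing. By the chain rule, $T$ episodes give

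$$I(\nu;\mathcal D)\le T(24\epsilon/w)^2.$$

Hence $T\ge cJnw^2/\epsilon^2$, and (5) completes the proof. ∎

### B.2 Proof of Lemma 1

There is a linear map $E:\mathbb F_2^k\to\mathbb F_2^{8k}$ that sends every nonzero vector to a word of weight at least $2k$. Indeed, a uniformly random linear map fails with probability at most $2^ke^{-k}<1$, by Hoeffding's inequality. Let

$$\delta_p=\min\{|E(u)|:u_p=1\}\in[2k,8k].$$

We construct the weights and the MDP by induction on the level $l$, for messages of $n_l=dk^l$ bits.

**Level zero.** Use two steps, with weights $y$ and $\mathbf 1-y$. The claim $(i,1)$ has features $e_i$ and then $0$. The claim $(i,0)$ has features $0$ and then $e_i$. The total reward is $1-\mathbf 1\{y_i\ne\beta\}$, so $w_i=1$.

**Weights at level $l$.** Arrange $y$ as an $n_{l-1}\times k$ matrix, and apply $E$ to each row. Let $z^1,\dots,z^{8k}$ be the columns of the result. The weights consist of $k$ zero vectors followed by the level-$(l-1)$ weights of $z^1,\dots,z^{8k}$.

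**Dynamics at level $l$.** Write $i=(r,p)$, where $r$ is a row and $p$ a position in it. In the first $k$ steps the features vanish, and the actions choose the bits of a vector $u\in\mathbb F_2^k$, with $u_p$ forced to equal $\beta$. Then, for $t=1,\dots,8k$, the level-$(l-1)$ MDP is run from the claim $(r,E(u)_t)$.

**Values.** Let $y_{r\cdot}$ be row $r$ of $y$. By induction and linearity, the best reward after choosing $u$ is

$$(8k)^l-w^{(l-1)}_r\,|E(u+y_{r\cdot})|.$$

If $y_i=\beta$, the policy can choose $u=y_{r\cdot}$ and lose nothing. Otherwise $u+y_{r\cdot}$ ranges over all vectors whose $p$-th bit is one. The least loss is then $w_i^{(l)}=\delta_pw_r^{(l-1)}$, which does not depend on $y$ and lies in $[(2k)^l,(8k)^l]$.

**Size.** The horizon satisfies $T_0=2$ and $T_l=k+8kT_{l-1}$, so $T_L\le3(8k)^L$. The step number determines the position in the recursion. The state need only store the original claim and the current, possibly partial, guess at each level, since these determine all lower claims. This takes at most $2n2^{kL}$ states. ∎

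## C Proofs in Section 5

### C.1 Proof of Theorem 3

For an interval $I$ of steps, consider the paths that cross $I$ without using a random triple. Let $M_I^\theta(s,s')$ be the largest reward of such a path from $s$ to $s'$. We keep only the pairs $(s,s')$ for which a path exists. Thus $M_I^\theta$ is a vector with at most $S^2$ entries, and its index set does not depend on $\theta$. All norms below are sup norms.

Split $I$ into consecutive intervals $I_1,\dots,I_g$. Then $M_I^\theta=\Psi(M^\theta_{I_1},\dots,M^\theta_{I_g})$, where $\Psi$ maximizes the sum of the entries over feasible intermediate states. This map is defined for arbitrary real vectors, and

$$\|\Psi(Y_1,\dots,Y_g)-\Psi(Y_1',\dots,Y_g')\|\le\sum_t\|Y_t-Y_t'\|.\tag{7}$$

Call $I$ *$(\lambda,f)$-compressible* if there is a finitely supported measure $Q$ of mass at most one such that

$$\int e^{-\lambda\|M_I^\theta-Y\|}\,dQ(Y)\ge e^{-f}\qquad\text{for all }\theta\in\Theta_{1/K}.$$

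Points farther than $(f+1)/\lambda$ from $M_I^\theta$ contribute at most $e^{-f-1}$. Hence

$$\int\mathbf 1\Big\{\|M_I^\theta-Y\|\le\frac{f+1}\lambda\Big\}\,e^{-\lambda\|M_I^\theta-Y\|}\,dQ(Y)\ge e^{-f-1}.\tag{8}$$

**Lemma 3 (Compression).** Let $g\ge4$. Suppose each $I_t$ is both $(\lambda/2,f^-)$-compressible and $(3\lambda/2,f^+)$-compressible. Put $\bar f=(f^-+f^+)/2+1$. Then $I$ is $(\lambda,f)$-compressible with

$$f=g\bar f\Big(1+6\sqrt{\log(2S)/g}\Big)+g.$$

The proof is in C.2. The lemma averages the costs at $\lambda/2$ and $3\lambda/2$, so it gains when the cost is strictly concave in $\lambda$.

**Iteration.** If $\sqrt{H/m}<300$, Theorem 1 already gives the result. Otherwise put $g=\lceil10^6\log(2S)\rceil$, and let $L\ge0$ be the largest integer with

$$\ell:=300(2g)^L\le\sqrt{H/m}.$$

Put $\ell_0=300\cdot2^L$ and $\rho=0.98^L$. The choice of $L$ gives

$$\sqrt{m/H}\le\rho\le C(m/H)^{c/\log\log S}.$$

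We claim that, for $0\le j\le L$, every interval of length $\ell_0g^j$ is $(\lambda,a_j\sqrt\lambda)$-compressible for all $\lambda\ge2^{j-L}d\iota$, where

$$a_j=(0.98g)^j\ell_0\sqrt{d\iota}.$$

For $j=0$, a point mass gives $f=\lambda\ell_0$, since all entries lie in $[0,\ell_0]$. The uniform measure on the possible vectors $M_I^\theta$ gives $f=\ell_0d\iota$. The smaller of the two is at most their geometric mean, which is $a_0\sqrt\lambda$.

For the inductive step, let $\lambda\ge2^{j+1-L}d\iota$. The hypothesis applies at $\lambda/2$ and $3\lambda/2$, and $a_j\sqrt\lambda\ge300$. Since $(\sqrt{1/2}+\sqrt{3/2})/2<0.966$, Lemma 3 gives

$$f\le1.006\,g\,(0.966\,a_j\sqrt\lambda+1)+g\le0.98\,g\,a_j\sqrt\lambda.$$

This proves the claim. Taking $j=L$ and $\lambda=d\iota$, every interval of length $\ell$ is $(\lambda,f)$-compressible with $f=\rho\ell d\iota\ge1$.

**Covering one interval.** By (8), each ball of radius $r=(f+1)/\lambda\le2\rho\ell$ around some $M_I^\theta$ has $Q$-mass at least $e^{-f-1}$. A maximal family of these vectors with pairwise distances above $2r$ therefore has at most $e^{2\rho\ell d\iota}$ members. It covers all the vectors $M_I^\theta$ within distance $4\rho\ell$.

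Tile the horizon by intervals of length $\ell$, leaving a remainder shorter than $\ell$. Form $\Theta'$ by choosing the weights of a member of this family on each tile, and fixed weights on the remainder. Then $\log|\Theta'|\le2\rho Hd\iota$.

**Covering the values.** Given $\theta$, choose $\theta'\in\Theta'$ that is within $4\rho\ell$ on every tile. Fix a starting step and state, and a deterministic optimal policy $\pi$ for $\theta$.

At the start of a tile, the state determines whether $\pi$ will cross it without using a random triple. If it will, replace its path by the best such path for $\theta'$ with the same endpoints. Otherwise follow $\pi$. The states at tile boundaries keep the same joint law.

Compare the $\theta'$-reward of this policy with the $\theta$-reward of $\pi$. A replaced tile loses at most $4\rho\ell$. At most $m$ full tiles are not replaced, and each loses at most $\ell$. At most $2\ell$ steps lie outside full tiles. Exchanging the roles of $\theta$ and $\theta'$ gives

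$$\max_h\|V_h^\theta-V_h^{\theta'}\|\le4\rho H+(m+2)\ell\le7\rho H.$$

So $\Theta'$ is a $7\rho$-cover, and Lemma 2 applies with $D\le10\rho Hd\iota$. ∎

### C.2 Proof of Lemma 3

Let $Q_t^-$ and $Q_t^+$ be the given measures. We may normalize them to have mass one. Draw all $Y_t^\pm\sim Q_t^\pm$ independently. For $\eta\in\{+,-\}^g$, put

$$Y^\eta=\Psi(Y_1^{\eta_1},\dots,Y_g^{\eta_g}),\qquad Y^+=\Psi(Y_1^+,\dots,Y_g^+),\qquad\Delta=\frac{8\bar f}\lambda\sqrt{g\log(2S)}.$$

For fixed $\eta$, the vectors $Y^\eta$ and $Y^{-\eta}$ are independent. Let $\mathcal E_\eta$ be the event $\|Y^\eta-Y^{-\eta}\|\le\Delta$.

**Two measures for each $\eta$.** Let $R_\eta$ be the law of $Y^{-\eta}$. Writing $B(Y,\Delta)$ for the closed ball and taking $0/0=0$, define

$$R'_\eta(\cdot)=\mathbb E\left[\frac{\mathbf 1_{\mathcal E_\eta}\,\mathbf 1\{Y^+\in\cdot\}}{R_\eta(B(Y^\eta,\Delta))}\right].$$

Conditioning on $Y^\eta$ and using independence shows that $R_\eta'$ has mass at most one. Let $Q$ be the average of these $2^{g+1}$ measures. It does not depend on $\theta$.

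Fix $\theta$, and write $M=M_I^\theta$ and $d_t^\pm=\|M_{I_t}^\theta-Y_t^\pm\|$. Let $z_\eta$ and $z_\eta'$ be the integrals of $e^{-\lambda\|M-Y\|}$ against $R_\eta$ and $R_\eta'$. We show that one of these numbers is large.

**Their product.** The triangle inequality gives

$$R_\eta(B(Y^\eta,\Delta))\le z_\eta\,e^{\lambda(\|M-Y^\eta\|+\Delta)}.$$

By (7), $\|M-Y^+\|\le\sum_td_t^+$. On $\mathcal E_\eta$ we also have

$$\|M-Y^\eta\|\le\tfrac12\big(\|M-Y^\eta\|+\|M-Y^{-\eta}\|+\Delta\big)\le\tfrac12\sum_t(d_t^++d_t^-)+\tfrac12\Delta.$$

Substituting these three bounds into the definition of $z'_\eta$ gives

$$z_\eta z'_\eta\ge e^{-3\lambda\Delta/2}\,\mathbb E\Big[\mathbf 1_{\mathcal E_\eta}\prod_te^{-3\lambda d_t^+/2}\,e^{-\lambda d_t^-/2}\Big].\tag{9}$$

**Averaging over $\eta$.** Restrict the expectation to outcomes with $3\lambda d_t^+/2\le f^++1$ and $\lambda d_t^-/2\le f^-+1$ for every $t$. For such an outcome, $\|Y_t^+-Y_t^-\|\le4\bar f/\lambda$.

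Fix the outcome and draw $\eta$ uniformly. Each entry of $Y^\eta-Y^{-\eta}$ has mean zero by symmetry. By (7), changing one sign changes that entry by at most $8\bar f/\lambda$. McDiarmid's inequality and a union bound over at most $S^2$ entries show that $\mathcal E_\eta$ holds for at least half of all $\eta$.

Now average (9) over $\eta$, and apply (8) to each of the $2g$ independent factors:

$$2^{-g}\sum_\eta z_\eta z'_\eta\ge\tfrac12\exp\big(-3\lambda\Delta/2-2g\bar f\big).$$

Some $z_\eta$ or $z'_\eta$ is at least the square root of the right side. Therefore

$$-\log\int e^{-\lambda\|M-Y\|}\,dQ(Y)\le g\bar f+6\bar f\sqrt{g\log(2S)}+(g+3/2)\log2.$$

The last term is at most $g$ when $g\ge4$, which proves the lemma. ∎
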